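# Tight Generalization Bounds for Arbitrary Algorithms: An Exact Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of estimating the test error of a trained classifier from its own training set. The learning algorithm is arbitrary, no labels are held out, and the feature distribution is known or can be sampled. Such an estimate exists exactly when the algorithm has a tight generalization bound. Gastpar, Nachum, Shafer and Weinberger showed that it need not exist, and asked for which algorithms and distributions it does.

We determine which patterns of label noise and class frequencies permit such an estimate for *every* algorithm, uniformly over domains of any size. In binary classification there is exactly one obstruction: labels that are both noiseless and perfectly balanced. Any fixed class imbalance removes it, even when the labels are deterministic, and so does any positive Bayes error. For $K$ classes we identify an explicit compact set of *critical* label profiles. Away from this set, every algorithm has an asymptotically tight generalization bound. In every neighborhood of a critical profile, and at every sample size, some algorithm has none. The positive result covers families in which neither learning nor sample amplification is possible.

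## 1 Introduction

A basic task in learning theory is to say how well a trained model will perform, using only the data on which it was trained. Uniform convergence does this when the hypothesis class is small, and leave-one-out estimates do it when the algorithm is stable. Without such conditions the task can be impossible. Gastpar, Nachum, Shafer and Weinberger [GNSW24a, GNSW24b] constructed algorithms whose test error cannot be estimated to constant accuracy, even by an estimator that knows the algorithm and the feature distribution. They asked for which algorithms and collections of distributions tight generalization bounds exist [GNSW24b, Question 1].

In this work, we address the side of this question that concerns the distributions: what must be true of the labels for all algorithms to have tight bounds? We describe a distribution by its *label profile*, the law of the conditional label distribution at a random feature vector. The profile records the class frequencies and the amount and type of label noise. It says nothing about which points have which labels, so it places no limit on the complexity of the target.

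We prove a dichotomy. Every profile either has a neighborhood on which the test error of every algorithm can be estimated with uniformly vanishing error, or is *critical*, in which case estimation fails in each of its neighborhoods. Criticality has a short explicit description (Definition 2.1), with the following consequences.

- With two classes, the only critical profile is the noiseless and exactly balanced one. If 51% of the points are positive, every algorithm has an asymptotically tight generalization bound, whatever the target function.
- With $K$ classes and no noise, a profile is non-critical if and only if some class has a strict majority.
- Noise does not always help. Replacing each of three balanced classes by a uniformly chosen wrong class gives a critical profile. With a cyclically biased choice, no profile is critical.

Our results are information-theoretic. They hold at every large sample size and are uniform over the domain, the target and the algorithm. They give neither an efficient estimator nor a practical rate of convergence.

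### 1.1 Organization

Section 2 introduces the model and the critical profiles. Section 3 defines the estimator, and Section 4 states its guarantee. Section 5 gives the matching impossibility result. Section 6 works out multiclass examples, and Section 7 replaces knowledge of the feature distribution by unlabeled data. The theorems are proved in Section 8, with supporting arguments in the appendices.

### 1.2 Related Work

**Estimating test error.**

- *Impossibility.* We use the notion of algorithm-dependent estimability from [GNSW24a, GNSW24b]. Their hard instances have deterministic labels, given by parities, linear maps over finite fields, or nearly orthogonal functions. The second paper also expresses average-case estimability through the conditional variance of the loss. That identity is our starting point, and the work lies in deciding when this variance must be small. Our lower bound extends the idea, used in those papers and by Elder [Eld16], of leaving a few distant candidates equally plausible.

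- *Stability.* Stable algorithms admit accurate error estimates [RW78, KR99, BE02]. Feldman, Kale, Raman, Talwar and Tewari [FKRTT26] develop this approach for general data-dependent events. We assume nothing about the algorithm.

- *Sample amplification.* The closest positive result is due to Feldman, Kale, Majid and Talwar [FKMT26]. They handle arbitrary algorithms, with bounds that depend on the domain size and match the square-root threshold of [GNSW24b] up to a logarithmic factor. They use sample amplification [AGSV20, AGHSV24], and they also connect estimation with online prediction; our Lemma 8.1 is a Bayesian form of that connection. Our bounds do not depend on the domain size, and they hold where amplification is impossible (Section 4.2).

**Learning curves and information theory.** We work with Bayesian learning curves under logarithmic loss, as in [HKS94]. Criticality says that a certain information density is constant, which parallels zero dispersion in channel coding [PPV10]. Our proof uses three familiar devices: entropy pigeonholing, as in the pinning lemma [Mon08, RT12]; Hoeffding's projection [Hoe48]; and a comparison of two conditionally independent observations, similar to one in [RP24].

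### 1.3 Notations

We fix the number of classes $K\ge2$ and write $\Delta$ for the set of probability vectors on $[K]=\{1,\dots,K\}$, equipped with total variation distance. For laws on $\Delta$, $W$ denotes the corresponding Wasserstein-1 distance. It metrizes weak convergence and makes the space of such laws compact. Logarithms are natural. Pinsker's inequality is used in the form $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

## 2 Classification model

Let $\mathcal X$ be a finite set of arbitrary size, with a known distribution $\mu$. Section 7 treats general domains and unknown $\mu$. An unknown *target* $q$ assigns a vector $q(\cdot|x)\in\Delta$ to each $x\in\mathcal X$. An example $z=(x,y)$ is generated by drawing $x\sim\mu$ and $y\sim q(\cdot|x)$. We write $S_j=(z_1,\dots,z_j)$ for $j$ independent examples.

A *learning algorithm* is any map $A$ from samples of size $n$ to classifiers $f:\mathcal X\to[K]$. A randomized algorithm is covered by giving its seed to the estimator. The test error of $f$ is
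$$L_q(f)=1-\sum_x\mu(x)\,q(f(x)|x).$$

### 2.1 Label profiles

The *profile* $\nu_q$ of a target is the law of the random vector $q(\cdot|x)$, where $x\sim\mu$.

**Definition 2.1.** A law $\nu$ on $\Delta$ is *critical* if there are a constant $\rho\in(0,1)$ and random vectors $U,V,Q\in\Delta$, with $Q\sim\nu$, such that almost surely
$$\mathbb E[V\mid U]=U,\qquad \mathbb E[Q\mid U,V]=V,\qquad V(y)\in\{0,\;U(y)/\rho\}\ \text{ for all } y. \tag{1}$$
We call $(U,V,Q,\rho)$ a *witness*, and denote the set of critical laws by $\mathcal C$.

One can read $U$ and $V$ as the predictions at a random point before and after some discovery. Condition (1) says that the discovery only rules labels out, and that it rules out the same probability mass $1-\rho$ at every point.

**Lemma 2.2.** *Let $(U,V,Q,\rho)$ be a witness and let $B$ be the support of $V$. Almost surely:*

1. *$U(B)=\rho$, and $\mathbb P(y\in B\mid U)=\rho$ whenever $U(y)>0$.*
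2. *$\max_yU(y)\le\min(\rho,1-\rho)$. In particular, $1/K\le\rho\le1-1/K$.*
3. *$Q$ is supported on $B$, and $B\ne[K]$.*

*The set $\mathcal C$ is compact. For $K=2$, its only element is the uniform law on the two vertices of $\Delta$.*

The proof is given in Appendix B.1.

### 2.2 Estimators and performance metric

An estimator $\mathcal E$ maps $S_n$ to $[0,1]$. It may depend on $A$ and $\mu$, but not on $q$. Its risk is
$$\mathsf{Risk}_q(\mathcal E,A)=\mathbb E\big[(\mathcal E(S_n)-L_q(A(S_n)))^2\big].$$
The quantity being estimated is the error of the classifier actually obtained from all $n$ examples.

If the risk is at most $\varepsilon$, then $b(S_n)=\mathcal E(S_n)+\varepsilon^{1/3}$ satisfies
$$b(S_n)-2\varepsilon^{1/3}\le L_q(A(S_n))\le b(S_n)$$
with probability at least $1-\varepsilon^{1/3}$. This is a tight generalization bound in the sense of [GNSW24b]. Conversely, a tight bound clipped to $[0,1]$ is an estimator with small risk.

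## 3 A minimax estimator

For $r>0$, let $\mathcal D_r=\{q: W(\nu_q,\mathcal C)\ge r\}$. We use the estimator
$$\mathcal E_r\in\arg\min_{\mathcal E}\ \sup_{q\in\mathcal D_r}\mathsf{Risk}_q(\mathcal E,A), \tag{2}$$
where an empty supremum is zero. This is a convex program with one variable for each possible sample.

The estimators form a compact convex set. The average risk under a prior is convex and continuous in the estimator, and linear in the prior. By the minimax theorem [Sio58], the value of (2) therefore equals
$$\sup_\pi\ \mathbb E\,\mathrm{Var}\big(L_q(A(S_n))\mid S_n\big), \tag{3}$$
where $q\sim\pi$ and $\pi$ ranges over finitely supported priors on $\mathcal D_r$.

For such a prior, define the Bayes predictor and its *learning curve* by
$$P_j(y|x)=\mathbb E[q(y|x)\mid S_j],\qquad h_j=-\mathbb E\log P_j(y|x).$$
Here $z=(x,y)$ is a fresh example from the same target, and we abbreviate $P_j(y|x)$ as $P_j(z)$. Given $S_j$ and $x$, the label $y$ has law $P_j(\cdot|x)$. Hence $0\le h_j\le\log K$, and for $i\le j$,
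$$h_i-h_j=\mathbb E\log\frac{P_j(z)}{P_i(z)}=\mathbb E\,\mathrm{KL}\big(P_j(\cdot|x)\,\|\,P_i(\cdot|x)\big)\ge0. \tag{4}$$

## 4 Risk analysis

Our main result bounds the risk of (2), with no condition on the algorithm or the domain.

**Theorem 4.1 (Risk Upper Bound).** *There is a sequence $\varepsilon_n\to0$, depending only on $K$, with the following property. For every finite $\mathcal X$, every $\mu$, every $n$ and every algorithm $A$, the estimator $\mathcal E_{\varepsilon_n}$ has risk at most $\varepsilon_n$ for all targets $q$ with $W(\nu_q,\mathcal C)\ge\varepsilon_n$.*

**Corollary 4.2.** *The risk is at most $\varepsilon_n$ whenever*
$$\max_{k\in[K]}\mathbb P(y=k)\ge\tfrac12+\varepsilon_n\qquad\text{or}\qquad \mathbb E_{x\sim\mu}\min_{k\in[K]}q(k|x)\ge\varepsilon_n .$$

Indeed, both left-hand sides are 1-Lipschitz functions of the profile. By Lemma 2.2, on $\mathcal C$ the first is at most $1/2$ and the second is zero. For $K=2$, the two conditions describe class imbalance and positive Bayes error.

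We deduce Theorem 4.1 from the fact that, away from $\mathcal C$, learning curves cannot jump late.

**Theorem 4.3 (Learning Curves).** *For every $r>0$,*
$$\lim_{n\to\infty}\ \sup_{\mathcal X,\mu,\pi}\,(h_n-h_{n+1})=0,$$
*where $\pi$ ranges over finitely supported priors on $\mathcal D_r$.*

For a fixed prior, the increments tend to zero simply because they are summable. The content of the theorem is that the prior may be designed for the given $n$. We outline the argument here and give the proofs in Sections 8.1 and 8.2.

1. The posterior variance in (3) is controlled by $h_n-h_{n+1}$. It is therefore enough to rule out a jump at $n$.
2. The total decrease of the curve is at most $\log K$. Pigeonholing over widely separated scales gives a short window around $n$, with a long, nearly flat stretch on each side.
3. An example $z'$ changes the log-probability of $z$ by exactly as much as $z$ changes that of $z'$. Also, any single example has little average influence on a symmetric function of many examples. Together, these facts show that crossing the window raises the log-probability of almost all genuine examples by nearly the same amount.
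4. If the jump does not vanish, the predictors on the two flat stretches converge to a witness. The profiles then approach $\mathcal C$, which is a contradiction.

### 4.1 Comparison with the known impossibility results

**Why parities are hard.** When the target is a parity, each linearly independent example halves the set of candidates. The dimension can be chosen so that, with constant probability, exactly two candidates remain after $n$ examples. An algorithm that outputs one of them has error $0$ or $1/2$, and the sample does not say which.

**Intuition for the upper bound.** Suppose instead that the candidates are random functions with 30% positive labels. A positive example retains 30% of the wrong candidates, while a negative example retains 70%. The number of positive examples fluctuates on the scale $\sqrt n$, and so does the time at which the last wrong candidate disappears. It is then unlikely that just a few candidates remain at time $n$.

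This calculation concerns one prior. It leaves open whether a structured family could cancel the fluctuations. Theorem 4.3 shows that none can.

### 4.2 Role of sample amplification

A sample amplifier turns $n$ examples into $n+k$ examples whose law is close in total variation to that of a genuine sample [AGSV20]. Theorem 4.1 cannot be obtained by amplifying with vanishing error.

To see this, let $\mu$ be uniform on $N$ points, and choose uniformly a deterministic binary target with exactly $0.3N$ positives. Fix $n$ and $k$, and let $N\to\infty$. A genuine sample consists of $n+k$ distinct, correctly labeled points with probability $1-o(1)$. To produce such a sample, an amplifier must guess at least $k$ unseen labels, so it succeeds with probability at most $0.7^k+o(1)$. Its error is thus at least $1-0.7^k-o(1)$ for some target.

The same family is not learnable from $n$ examples. Nevertheless, Corollary 4.2 applies to it for all large $n$, uniformly in $N$.

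## 5 Lower bound on risk

No critical profile can be removed from the exceptional set in Theorem 4.1.

**Theorem 5.1.** *Let $\nu\in\mathcal C$, $r>0$ and $n\ge1$. There are a finite domain with uniform $\mu$ and an algorithm $A$ such that every estimator $\mathcal E$ satisfies*
$$\mathsf{Risk}_q(\mathcal E,A)\ge\frac1{22K^4}$$
*for some target $q$ with $W(\nu_q,\nu)\le r$ and $q(\cdot|x)\in\mathrm{supp}(\nu)$ for all $x$.*

Since $\mathcal C$ is compact, Theorems 4.1 and 5.1 give the dichotomy: **a profile has a neighborhood on which all algorithms are estimable with uniformly vanishing risk if and only if it is not critical.**

The proof, in Section 8.3, has three steps.

1. We use a witness to generate about $\rho^{-n}$ random candidates.
2. By (1), all candidates consistent with the sample have the same likelihood. With constant probability, exactly two are consistent.
3. The algorithm outputs a classifier whose errors under these two candidates differ by a constant.

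## 6 Multiclass labels

For $K\ge3$, the critical set is larger than a point. We describe it in two cases. The second is a version of learning from complementary labels [INHS17].

**Proposition 6.1.**

1. *A noiseless profile with class frequencies $w\in\Delta$ is critical if and only if $\max_yw(y)\le1/2$.*
2. *Let $K=3$ and $\beta\in(0,1)$, and read labels modulo $3$. Let $q_c$ put mass $\beta$ on $c+1$ and mass $1-\beta$ on $c+2$. If $\beta=1/2$, the uniform law on $\{q_1,q_2,q_3\}$ is critical. If $\beta\ne1/2$, no law on this set is critical.*

The proof is in Appendix B.4. The laws on $\{q_1,q_2,q_3\}$ form a compact set. For $\beta\neq1/2$ they therefore lie at positive distance from $\mathcal C$, and Theorem 4.1 applies uniformly to all targets observed through this noise.

## 7 Knowledge of the feature distribution

So far, the estimator has known $\mu$. We now show that unlabeled data are enough, and that some access to $\mu$ is needed.

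### 7.1 Unknown distribution with unlabeled data

Let $\mathcal X$ be any measurable space, and assume that $(S,x)\mapsto A(S)(x)$ is measurable.

**Theorem 7.1.** *For every algorithm $A$, there is an estimator that uses $S_n$ and $n^3$ independent unlabeled points, and does not otherwise depend on $\mu$, with the following property. For every $r>0$, its risk tends to zero as $n\to\infty$, uniformly over $\mathcal X$, $\mu$, $A$ and $q\in\mathcal D_r$.*

We refer to Section 8.4 for the proof.

### 7.2 Unknown distribution without unlabeled data

Without unlabeled data, the parity construction of [GNSW24a] can be moved into the features. Take labels in $\{0,1\}$ with $q(1|x)=0.9$ everywhere, which is a non-critical profile. Let $x=(u,\,w\cdot u)$, where $u$ is uniform on $\mathbb F_2^{n+1}$ and the unknown vector $w$ is drawn uniformly once.

With probability at least $1/2$, the $n$ observed vectors $u$ are linearly independent. Exactly two values of $w$ are then consistent with the sample, and they are equally likely. Let $A$ choose the lexicographically first consistent value $\hat w$, and predict $1$ at $(u,v)$ exactly when $v=\hat w\cdot u$. Its error is $0.1$ if $\hat w=w$ and $0.5$ otherwise. Every estimator based on $S_n$ alone therefore has risk at least $\frac12(0.2)^2=0.02$ for some $w$.

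## 8 Proof of Theorems

In Sections 8.1 and 8.2, priors are finitely supported. The true target then has positive posterior weight almost surely, so $P_j(z)>0$ for every example $z$ that it can generate. All logarithms below are thus finite.

### 8.1 Proof of Theorem 4.1

For $\varphi:\mathcal X\times[K]\to\mathbb R$, write $\langle p,\varphi\rangle=\sum_{x,y}\mu(x)p(y|x)\varphi(x,y)$.

**Lemma 8.1.** *For any function $\varphi:\mathcal X\times[K]\to[0,1]$ determined by $S_j$,*
$$\mathbb E\,\langle q-P_j,\varphi\rangle^2\le\sqrt{(h_j-h_{j+1})/8}.$$

The proof is in Appendix B.2.

Let $R(n,r)$ be the supremum of the value of (2) over $\mathcal X$, $\mu$ and $A$. We apply Lemma 8.1 with $j=n$ and $\varphi(x,y)=\mathbb I(A(S_n)(x)\ne y)$. By (3),
$$R(n,r)\le\sup_{\mathcal X,\mu,\pi}\sqrt{(h_n-h_{n+1})/8}.$$
Theorem 4.3 gives $R(n,r)\to0$ for each $r>0$. Set
$$\varepsilon_n=\inf\{r>0:R(n,r)\le r\}+1/n.$$
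Then $\varepsilon_n\to0$. Since $R(n,r)$ is nonincreasing in $r$, we also have $R(n,\varepsilon_n)\le\varepsilon_n$. ∎

### 8.2 Proof of Theorem 4.3

The main step holds for every prior, whether or not its profiles are critical. For an integer $J\ge2$, put
$$\delta_J=\frac{\log K}{J},\qquad \xi_J=3\Big(\delta_J+\sqrt{2\delta_J}+\sqrt{K/J}\Big).$$

**Proposition 8.2 (Constant Information Gain).** *Suppose that $n\ge J^{4^J}$. For every finitely supported prior, there are integers $0\le a<n<c$ and a real random variable $\kappa$, determined by $(q,S_a)$, such that*
$$h_a-h_{a+1}\le\delta_J,\qquad h_c-h_{c+1}\le\delta_J,\qquad \mathbb E\left|\log\frac{P_c(z)}{P_a(z)}-\kappa\right|\le\xi_J. \tag{5}$$

The proof is in Appendix A. The essential point is that $\kappa$ does not depend on the test example $z$.

Suppose that Theorem 4.3 fails. Then there are $r,\tau>0$ and a sequence of instances, with $n\to\infty$ and priors on $\mathcal D_r$, for which $h_n-h_{n+1}\ge4\tau$. Apply Proposition 8.2 to each instance with the largest admissible $J$. Along the sequence, $J\to\infty$, so $\delta_J,\xi_J\to0$.

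**The gain is often positive.** Let $\Lambda=\log(P_c(z)/P_a(z))$. By (4), $\mathbb E\Lambda=h_a-h_c\ge4\tau$. Since $p\log^2p\le1$ on $[0,1]$, we have for every $j$
$$\mathbb E\log^2P_j(z)\le K. \tag{6}$$
As $\Lambda\le-\log P_a(z)$, the Cauchy–Schwarz inequality gives
$$4\tau\le2\tau+\sqrt{K\,\mathbb P(\Lambda\ge2\tau)}.$$
By (5) and Markov's inequality, for all sufficiently late instances,
$$\mathbb P(\kappa\ge\tau)\ge\frac{4\tau^2}{K}-\frac{\xi_J}{\tau}\ge\frac{2\tau^2}{K}. \tag{7}$$

**An approximate witness.** For each outcome of $(q,S_c)$, let $\Gamma$ be the law on $\Delta^3$ of
$$(U,V,Q)=\big(P_a(\cdot|x),\,P_c(\cdot|x),\,q(\cdot|x)\big),\qquad x\sim\mu.$$
Its third marginal is $\nu_q$. Put $\rho=e^{-\kappa}$ and $\Xi=\mathbb E[\,|\Lambda-\kappa|\mid q,S_c]$. For $s,t\in(0,1]$ we have $|s-t|\le|\log s-\log t|$. Thus, on the event $\kappa\ge\tau$,
$$\int\sum_yQ(y)\,|U(y)-\rho V(y)|\,d\Gamma\le\Xi. \tag{8}$$

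Let $\psi_1,\psi_2,\dots$ enumerate the monomials in the coordinates of $\Delta^2$, including the constant $1$. They take values in $[0,1]$. Define
$$T=\sum_{s\ge1}2^{-s}\sum_y\left(\left|\int(Q(y)-U(y))\,\psi_s(U,U)\,d\Gamma\right|+\left|\int(Q(y)-V(y))\,\psi_s(U,V)\,d\Gamma\right|\right).$$
The first integral has the form $\langle q-P_a,\varphi\rangle$, with $\varphi$ determined by $S_a$. The second has the form $\langle q-P_c,\varphi\rangle$, with $\varphi$ determined by $S_c$. In both cases $\varphi$ takes values in $[0,1]$. Lemma 8.1 and (5) therefore give
$$\mathbb E(\Xi+T)\le\xi_J+2K(\delta_J/8)^{1/4}\longrightarrow0.$$
By (7), we can select one outcome from each late instance so that $\kappa\ge\tau$ and $\Xi+T\to0$.

**Passing to the limit.** Along a subsequence, the selected laws $\Gamma$ converge weakly, and the selected numbers $\rho$ converge in $[0,e^{-\tau}]$. Write $\rho$ for the limit, and let $(U,V,Q)$ have the limiting law.

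All integrals in the definition of $T$ vanish under this law. Polynomials are dense in the continuous functions on $\Delta^2$, so
$$\mathbb E[Q\mid U]=U,\qquad \mathbb E[Q\mid U,V]=V.$$
These identities imply $\mathbb E[V\mid U]=U$. Passing to the limit in (8) and conditioning on $(U,V)$, we obtain
$$\mathbb E\sum_yV(y)\,|U(y)-\rho V(y)|=0. \tag{9}$$
If $\rho=0$, the left-hand side equals $\mathbb E\sum_yU(y)^2\ge1/K$, which is impossible. Hence $\rho\in(0,1)$, and (9) says that $V(y)\in\{0,U(y)/\rho\}$ almost surely.

The law of $Q$ is therefore critical. It is also a limit of profiles at distance at least $r$ from $\mathcal C$. This is a contradiction. ∎

### 8.3 Proof of Theorem 5.1

Fix a witness $(U,V,Q,\rho)$ for $\nu$, and set $m=\lfloor\rho^{-n}\rfloor\ge1$. Let $\mathcal X=[N]$. We keep $n$ and $m$ fixed and let $N\to\infty$.

**Construction.** Independently for each $x$, draw $U_x$ from the law of $U$. Given $U_x$, draw $V_{0,x},\dots,V_{m,x}$ independently from the law of $V$ given $U=U_x$. Call the resulting array $\omega$. It is known to the algorithm and the estimator.

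Draw $I$ uniformly from $\{0,\dots,m\}$. Independently for each $x$, draw $q(\cdot|x)$ from the law of $Q$ given $(U,V)=(U_x,V_{I,x})$. Unconditionally, the vectors $q(\cdot|x)$ are i.i.d. with law $\nu$. They lie in $\mathrm{supp}(\nu)$ almost surely, and the event $G=\{W(\nu_q,\nu)\le r\}$ has probability tending to one.

Call an index $i$ *consistent* if $V_{i,x_t}(y_t)>0$ for all $t\le n$. If the consistent indices are exactly $i<j$, the algorithm outputs
$$f_{ij}(x)=\arg\max_y\,\big(V_{i,x}(y)-V_{j,x}(y)\big),$$
with ties broken toward the smallest label. Otherwise it outputs the constant classifier $1$.

**The posterior.** Suppose that $x_1,\dots,x_n$ are distinct. Given these points, $\omega$ and $I=i$, the labels are independent with laws $V_{i,x_t}$. By (1), their likelihood is $\rho^{-n}\prod_tU_{x_t}(y_t)$ if $i$ is consistent, and zero otherwise. Thus, given $(\omega,S_n)$, the index $I$ is uniform on the consistent indices.

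Now condition instead on $I$, on all $U_x$ and $V_{I,x}$, and on a sample with distinct points. Almost surely $U_{x_t}(y_t)>0$ for every $t$. By Lemma 2.2, each other index is independently consistent with probability $\rho^n$.

Let $F$ be the event that the points are distinct and exactly two indices are consistent. Then
$$\mathbb P(F)\longrightarrow m\rho^n(1-\rho^n)^{m-1}\ge\frac1{2e},$$
where we used $1/2\le m\rho^n\le1$.

**The gap in test error.** Write $f=A(S_n)$ and
$$\widetilde L=1-\frac1N\sum_xV_{I,x}(f(x)).$$
On $F$, given $(\omega,S_n)$, this variable takes two equally likely values, whose difference is
$$\gamma_{ij}=\frac1N\sum_x\max_y\big(V_{i,x}(y)-V_{j,x}(y)\big).$$
There are finitely many pairs $i<j$. By the law of large numbers, all $\gamma_{ij}$ converge in probability to $\gamma=\mathbb E\max_y(V(y)-V'(y))$, where $V'$ is a conditionally independent copy of $V$ given $U$. Lemma 2.2 gives
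$$\gamma\ge\frac1K\,\mathbb E\sum_y(V(y)-V'(y))_+=\frac1K\,\mathbb E\sum_y\frac{U(y)}\rho\,\rho(1-\rho)=\frac{1-\rho}K\ge\frac1{K^2}.$$

Given $(\omega,I)$, the algorithm has at most $\binom{m+1}2+1$ possible outputs. For each of them, the difference between the test error and the corresponding value of $\widetilde L$ is an average of $N$ independent, centered, bounded variables. Hence $L_q(f)-\widetilde L\to0$ in probability.

It follows that, uniformly over estimators $\mathcal E(\omega,S_n)\in[0,1]$,
$$\mathbb E\big[(\mathcal E-L_q(f))^2\,\mathbb I_G\big]\ge\frac{\gamma^2}4\cdot\frac1{2e}-o(1)\ge\frac1{8eK^4}-o(1).$$
Since $8e<22$, the right-hand side exceeds $1/(22K^4)$ for large $N$. Apply this bound to the estimator $\mathbb E[L_q(f)\mid\omega,S_n,G]$, which minimizes the left-hand side separately for each $\omega$. We obtain one array $\omega$ for which the bound holds for every estimator. For this array, each estimator has the claimed risk on some target satisfying $G$ and the support condition. ∎

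### 8.4 Proof of Theorem 7.1

Let $N=n+n^3$. Randomly permute the $n$ training features together with the unlabeled points, obtaining $v=(v_1,\dots,v_N)$. Let $i_t$ be the position of $x_t$. The $v_i$ are i.i.d. with law $\mu$, and $(i_1,\dots,i_n)$ is a uniform tuple of distinct indices, independent of $v$.

Consider the finite problem on $[N]$, with uniform feature distribution, target $q_v(\cdot|i)=q(\cdot|v_i)$, and algorithm
$$A_v\big((i_t,y_t)_{t\le n}\big)(i)=A\big((v_{i_t},y_t)_{t\le n}\big)(v_i).$$
We apply the estimator of Theorem 4.1 for $A_v$ to $(i_t,y_t)_{t\le n}$. There are finitely many possible maps $A_v$, so this defines a measurable estimator $\mathcal E$. Let $L_v$ be the error of the trained classifier in the finite problem.

Given $v$, the law of $(i_t,y_t)_{t\le n}$ is that of an i.i.d. sample conditioned on having distinct indices. It is within total variation distance $n^2/(2N)\le1/(2n)$ of the unconditioned law. Once $\varepsilon_n\le r/2$, we therefore have
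$$\mathbb E(\mathcal E-L_v)^2\le\varepsilon_n+\frac1{2n}+\mathbb P\big(W(\nu_{q_v},\nu_q)>r/2\big).$$
The profile $\nu_{q_v}$ is the empirical law of $N$ draws from $\nu_q$. The last probability tends to zero uniformly in $\nu_q$: partition $\Delta$ into finitely many cells of diameter at most $r/4$, and apply Chebyshev's inequality to their frequencies.

Finally, $L_v$ is the average of the $N$ numbers $1-q(f(v_i)|v_i)$, where $f=A(S_n)$. Given $S_n$, the $n^3$ terms from unlabeled points are independent with mean $L_q(f)$. Consequently,
$$\sqrt{\mathbb E(L_v-L_q(f))^2}\le\frac nN+\frac1{2n^{3/2}}.$$
The triangle inequality completes the proof. ∎

## 9 Conclusion

We have characterized the label profiles near which every learning algorithm has an asymptotically tight generalization bound. The only obstruction is a discovery that rules out the same fraction of probability at every point. For two classes, this requires labels that are noiseless and exactly balanced.

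Quantitative questions remain open. The error in Proposition 8.2 decays only as a power of $\log\log n$, and the final step uses compactness. We do not know whether a polynomial rate holds at every non-critical profile. It would also be useful to replace the exponentially large program (2) by a procedure that retrains the algorithm a small number of times.

## Appendix A: Proof of Proposition 8.2

We first record that flat stretches of the learning curve give stable log-probabilities.

**Lemma A.1.** *If $i\le j$ and $h_i-h_j\le\delta$, then $\mathbb E|\log P_j(z)-\log P_i(z)|\le\delta+\sqrt{2\delta}$.*

The proof is in Appendix B.3. Next, fix $a\ge0$. For $j\ge a$ and any example $z$ that $q$ can generate, define
$$g_j(z)=\mathbb E[\log P_j(z)\mid q,S_a].$$
Here $z$ is held fixed, and the expectation is over $z_{a+1},\dots,z_j$.

**Lemma A.2.** *For $a<b\le c$, there is a variable $\kappa$, determined by $(q,S_a)$, such that for a fresh example $z$,*
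$$\mathbb E|g_c(z)-g_b(z)-\kappa|\le(c-b)\sqrt{\frac K{b-a}}.$$

*Proof.* Write $P(z|S)$ for the Bayes predictor based on a sample $S$. It is symmetric in the entries of $S$. Since $\mu$ is common to all targets, Bayes' rule gives, for $z=(x,y)$ and $z'=(x',y')$,
$$P(z'|S)\,P(z|S,z')=\mathbb E[q(y|x)\,q(y'|x')\mid S]=P(z|S)\,P(z'|S,z).$$
Taking logarithms,
$$\log P(z|S,z')-\log P(z|S)=\log P(z'|S,z)-\log P(z'|S). \tag{10}$$

Fix $j\in\{b,\dots,c-1\}$ and condition on $(q,S_a)$. Set $S=S_j$ in (10), and average over $z_{a+1},\dots,z_j$ and a fresh example $z'$. The left-hand side becomes $g_{j+1}(z)-g_j(z)$. Up to a term that does not depend on $z$, the right-hand side becomes
$$u_j(z)=\mathbb E[H\mid q,S_a,\,z_{j+1}=z]-\mathbb E[H\mid q,S_a],\qquad\text{where } H=\log P(z'|S_{j+1}).$$

Given $(q,S_a)$, the examples $z_{a+1},\dots,z_{j+1}$ are i.i.d., and $H$ is symmetric in them. Thus $u_j(z_i)$ is the orthogonal projection of $H$ onto the centered functions of $z_i$, for each $a<i\le j+1$. These $j+1-a$ subspaces are mutually orthogonal. Bessel's inequality, followed by averaging over $(q,S_a)$ and (6), gives
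$$(j+1-a)\,\mathbb E\,u_j(z)^2\le\mathbb EH^2\le K.$$
Hence $\mathbb E|u_j(z)|\le\sqrt{K/(b-a)}$. Summing over $j$, we have $g_c-g_b=\kappa+\sum_{j=b}^{c-1}u_j$, with $\kappa$ determined by $(q,S_a)$. The claim follows. ∎

**Choosing the scale.** Let $k_i=J^{4^i}$ for $0\le i\le J$, so that $k_{i+1}=k_i^4$ and $k_J\le n$. The intervals
$$[n-k_{i+1},\,n-k_i],\qquad [n+k_i,\,n+k_{i+1}],\qquad 0\le i<J,$$
have disjoint interiors. The learning curve is nonincreasing, and its total decrease is at most $\log K$. For some $i$, its combined decrease over the two corresponding intervals is therefore at most $\delta_J$.

Put $k=k_i$, so that $k\ge J\ge2$, and define
$$a=n-k^3,\qquad b=n-k,\qquad c=n+k,\qquad d=c+(c-a)=n+2k+k^3.$$
Since $k^3+2k\le k^4$, we have
$$h_a-h_b\le\delta_J,\qquad h_c-h_d\le\delta_J. \tag{11}$$
This proves the first two inequalities in (5). Write $\eta=\delta_J+\sqrt{2\delta_J}$.

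**Before the window.** By Jensen's inequality, Lemma A.1 and (11),
$$\mathbb E|g_b(z)-\log P_a(z)|\le\mathbb E|\log P_b(z)-\log P_a(z)|\le\eta. \tag{12}$$

**After the window.** Let $P_c'$ be the Bayes predictor based on $S_a$ and $z_{c+1},\dots,z_d$. These are $c$ of the first $d$ examples. By exchangeability, $(P_c'(z),P_d(z))$ has the same law as $(P_c(z),P_d(z))$. Applying Lemma A.1 to both pairs gives
$$\mathbb E|\log P_c(z)-\log P_c'(z)|\le2\eta.$$
Given $q$, the examples $z_{c+1},\dots,z_d$ are independent of $(S_c,z)$. Thus $\mathbb E[\log P_c'(z)\mid q,S_c,z]=g_c(z)$. Jensen's inequality now yields
$$\mathbb E|\log P_c(z)-g_c(z)|\le2\eta. \tag{13}$$

**Across the window.** Lemma A.2 provides $\kappa$ with
$$\mathbb E|g_c(z)-g_b(z)-\kappa|\le2k\sqrt{\frac K{k^3-k}}\le3\sqrt{\frac KJ}. \tag{14}$$
Adding (12), (13) and (14) proves the last inequality in (5). ∎

## Appendix B: Proof of Technical Lemmas

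### B.1 Proof of Lemma 2.2

By (1), $V(y)=U(y)\,\mathbb I(y\in B)/\rho$. Summing over $y$ gives $U(B)=\rho$. Taking the conditional expectation given $U$ gives the rest of item 1.

Given $U$, a label of largest $U$-mass lies in $B$ with positive probability, and also lies outside $B$ with positive probability. Its mass is therefore at most both $\rho$ and $1-\rho$. That mass is at least $1/K$, which proves item 2.

Since $\mathbb E[Q\mid U,V]=V$ and $Q$ is nonnegative, $Q$ vanishes outside $B$. Also $B\neq[K]$, because $U(B)<1$. This proves item 3.

For compactness, take a convergent sequence of critical laws. Along a subsequence, the laws of their witnesses converge weakly, and their constants converge in $[1/K,1-1/K]$. The two martingale identities pass to the limit when tested against continuous functions. So does the last condition in (1), written in the form (9). Hence $\mathcal C$ is closed, and therefore compact.

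For $K=2$, item 2 forces $U=(1/2,1/2)$, and item 3 forces $Q$ to be a vertex. Since $\mathbb EQ=\mathbb EU$, the two vertices are equally likely. Conversely, this law has the witness $U=(1/2,1/2)$, $V=Q$, $\rho=1/2$. ∎

### B.2 Proof of Lemma 8.1

Let $M=\langle P_j,\varphi\rangle$. Since $\mathbb E[\varphi(z_{j+1})\mid q,S_j]=\langle q,\varphi\rangle$,
$$\begin{aligned}\mathbb E\langle q-P_j,\varphi\rangle^2&=\mathbb E\big[\langle q-P_j,\varphi\rangle\,(\varphi(z_{j+1})-M)\big]\\&=\mathbb E\big[\langle P_{j+1}-P_j,\varphi\rangle\,(\varphi(z_{j+1})-M)\big],\end{aligned}$$
where the second equality follows by conditioning on $S_{j+1}$.

Given $S_j$, the variable $\varphi(z_{j+1})$ lies in $[0,1]$ and has mean $M$. The second factor thus has mean square at most $1/4$. By Pinsker's inequality and (4), the first factor has mean square at most $(h_j-h_{j+1})/2$. The Cauchy–Schwarz inequality gives the result. ∎

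### B.3 Proof of Lemma A.1

For probability vectors $p\ll p'$, the inequality $\log t\le t-1$ gives
$$\begin{aligned}\sum_{y:\,p(y)>0}p(y)\left|\log\frac{p(y)}{p'(y)}\right|&=\mathrm{KL}(p\|p')+2\sum_{y:\,p(y)>0}p(y)\left(\log\frac{p'(y)}{p(y)}\right)_+\\&\le\mathrm{KL}(p\|p')+2\,\mathrm{TV}(p,p').\end{aligned}$$
Apply this with $p=P_j(\cdot|x)$ and $p'=P_i(\cdot|x)$, and take expectations. The claim follows from (4), Pinsker's inequality and Jensen's inequality. ∎

### B.4 Proof of Proposition 6.1

For item 1, a witness satisfies $w=\mathbb EU$, so Lemma 2.2 gives $\max_yw(y)\le1/2$. Conversely, suppose this inequality holds. Then $2w$ belongs to the polytope $\{u\in[0,1]^K:\sum_yu(y)=2\}$, whose vertices are the indicator vectors of pairs. Hence $w=\mathbb EU$, where $U$ is the uniform distribution on a random pair of labels. Let $V=Q$ be the point mass at a uniformly chosen member of that pair. This is a witness with $\rho=1/2$.

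For item 2 with $\beta=1/2$, take $U=(1/3,1/3,1/3)$, $V=Q$ and $\rho=2/3$.

Now consider any $\beta$ and any witness with $Q\in\{q_1,q_2,q_3\}$. The vector $V$ is a mixture of the $q_c$ and has a zero coordinate, so it equals one of them. Given $U$, it is not constant: otherwise $V=U$, contradicting $\rho<1$. Thus $U$ has full support.

By Lemma 2.2, each label is then excluded from $B$ with positive conditional probability, so all three values of $V$ occur. Condition (1) gives
$$\frac{U(c+1)}{U(c+2)}=\frac\beta{1-\beta}\qquad\text{for } c=1,2,3.$$
The product of the left-hand sides is $1$, and so $\beta=1/2$. ∎
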